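\documentclass[final,3p,times]{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\sign}{sign}
\newcommand{\sgn}[1]{\lfloor#1\rceil}

\begin{document}

\begin{frontmatter}

\title{A short self-contained convergence proof for a predefined-time first-order exact differentiator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In 2021, Aldana-L\'opez et al.\ introduced a differentiator that becomes exact before a user-defined time $T_c$, for signals with $|\ddot y|\leq L(t)$, where $L$ is known and its logarithmic derivative has a known bound. Their proof is a reduction to the global convergence theorem of Levant and Livne. Here we give a direct proof, which invokes no stability theorem. It consists of one linear change of variables and one explicit Lyapunov function, checked by three elementary inequalities. It applies to all gains with $\lambda_0>1$, $\lambda_1>\sqrt{\lambda_0+1}$, $\mu_0\geq1$ and $\mu_1\geq\mu_0+1$, which include the gains $(1.1,1.5,2,3)$ of the original theorem. For all these gains, $T_c$ is the least upper bound of the settling time, without the additional hypothesis under which this was first stated.
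\end{abstract}

\end{frontmatter}

\section{Introduction}

An exact differentiator recovers the derivative of a noise-free signal $y(t)$ after a finite transient. When $|\ddot y|$ has a known constant bound, the standard solution is Levant's super-twisting differentiator~\cite{Levant1998}. Moreno and Osorio gave Lyapunov functions for it and for a variant with linear terms~\cite{Moreno2008,Moreno2012}; see also~\cite{Castillo2018}. A Lyapunov proof for the customary gains $1.1$ and $1.5$ came later and is due to Seeber and Horn~\cite{Seeber2017}. Computer-assisted proofs now cover the customary gains up to order three~\cite{Zapf2026}.

When the bound is a function $L(t)$ with $|\dot L|\leq ML$, Levant and Livne~\cite{Levant2018} obtained global finite-time convergence, at any order, by combining variable gains with linear terms. A Lyapunov analysis of variable-gain differentiators was given by Moreno~\cite{Moreno2017}.

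Aldana-L\'opez et al.~\cite[Theorem~2]{Aldana2021} modified the first-order algorithm of~\cite{Levant2018} so that it converges before a chosen time $T_c$ from every initial condition. A design of arbitrary order followed in~\cite{Gomez2023}. The proof in~\cite{Aldana2021} stretches $[0,T_c)$ onto $[0,\infty)$ and identifies the resulting system with that of Levant and Livne. Convergence itself is then imported from their theorem.

The contribution of this note is a proof of~\cite[Theorem~2]{Aldana2021} that includes the convergence argument and is still short. The idea is to choose coordinates in which the variation of the gains affects only two damping coefficients, both nonnegative. We then use a Lyapunov function that, in each quadrant, is nondecreasing in the absolute value of each coordinate. Damping cannot increase such a function, so both terms can be discarded. What remains is two sign checks and one completed square. The ingredients taken from earlier work are identified in Section~\ref{Sec:Comp}.

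Section~\ref{Sec:Prelim} sets up the problem and proves the only lemma. Section~\ref{Sec:Main} contains the theorem and its proof. Section~\ref{Sec:Comp} gives two examples and compares the argument with earlier ones, and Section~\ref{Sec:Conclu} concludes.

\medskip
\noindent\textbf{Notation:} We write $\sgn{w}^{1/2}=|w|^{1/2}\sign(w)$, and $\|\cdot\|$ is the Euclidean norm. A dot denotes $d/dt$. Once a positive function $\kappa(t)$ has been specified, $f'$ abbreviates $\dot f/\kappa$. Relations involving derivatives hold almost everywhere.

\section{Problem statement and preliminaries}
\label{Sec:Prelim}

\subsection{Problem statement}

The gains depend only on the time elapsed since the initial instant $t_0$, so we set $t_0=0$.

\begin{problem}
\label{Problem}
Let $T_c>0$ and $M\geq0$ be given, together with a locally absolutely continuous function $L:[0,\infty)\to(0,\infty)$ such that $|\dot L|\leq ML$. Call a differentiable signal $y$ admissible if $\dot y$ is locally Lipschitz and $|\ddot y|\leq L$. For every admissible $y$, recover $y(t)$ and $\dot y(t)$ exactly at all times $t\geq T_c$.
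\end{problem}

The algorithms considered have the form
\begin{equation}
\label{Eq:Diff}
\dot z_0=-h_1(z_0-y,t)+z_1,\qquad \dot z_1=-h_2(z_0-y,t),
\end{equation}
with arbitrary initial state. The errors $e_1=z_0-y$ and $e_2=z_1-\dot y$ obey
\begin{equation}
\label{Eq:Err}
\dot e_1=-h_1(e_1,t)+e_2,\qquad \dot e_2=-h_2(e_1,t)-\ddot y.
\end{equation}
We use Filippov solutions~\cite{Filippov1988}. Here these are the locally absolutely continuous functions that satisfy the equations almost everywhere, with $\sign(0)$ allowed to take any value in $[-1,1]$. Uniqueness is not assumed.

\subsection{Fixed-time stability}

\begin{definition}
The settling time $T(e_0)$ is the infimum of the times after which every solution of~\eqref{Eq:Err} with $e(0)=e_0$ vanishes identically, for every admissible $y$. System~\eqref{Eq:Err} is fixed-time stable if its origin is Lyapunov stable and $\sup_{e_0}T(e_0)<\infty$. Any number at least as large as this supremum is an upper bound of the settling time (UBST).
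\end{definition}

\subsection{The correction terms of Levant and Livne}

The first-order differentiator of~\cite{Levant2018} is~\eqref{Eq:Diff} with $h_i(w,t)=\phi_i(w;M,L(t))$, where
\begin{equation}
\label{Eq:Phi}
\phi_1(w;M,L)=\lambda_1L^{1/2}\sgn{w}^{1/2}+\mu_1Mw,\qquad
\phi_2(w;M,L)=\lambda_0L\sign(w)+\mu_0M\,\phi_1(w;M,L).
\end{equation}
We use these formulas, but no result about them. In~\cite{Aldana2021} the gains are fixed throughout as $(\lambda_0,\lambda_1,\mu_0,\mu_1)=(1.1,1.5,2,3)$. We allow any gains with
\begin{equation}
\label{Eq:Gains}
\lambda_0>1,\qquad \lambda_1>\sqrt{\lambda_0+1},\qquad \mu_0\geq1,\qquad \mu_1\geq\mu_0+1.
\end{equation}
The gains of~\cite{Aldana2021} qualify, since $1.5^2>2.1$.

\subsection{A damped super-twisting system}

For a constant $m\geq0$, define
\begin{equation}
\label{Eq:V}
V(x,p)=m^2x^2+
\begin{cases}
\max\{|x|,\,p^2\} & \text{if } xp\geq0,\\[2pt]
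|x|+p^2+\frac23|p|\,|x|^{1/2} & \text{if } xp\leq0.
\end{cases}
\end{equation}
The two expressions agree on the axes. Thus $V$ is continuous, and it is locally Lipschitz where $x\neq0$. Also,
\begin{equation}
\label{Eq:Vbounds}
\max\{|x|^{1/2},|p|\}\leq\sqrt{V}\leq m|x|+|x|^{1/2}+|p|.
\end{equation}

\begin{lemma}
\label{Lemma}
Let $\varepsilon>0$ and $\lambda\geq1+\varepsilon$ be constants, and let $\kappa$ be positive and continuous on an interval $I$ with first point $s$. Suppose that $x$ and $p$ are locally absolutely continuous on $I$ and satisfy
\begin{equation}
\label{Eq:Normal}
\begin{aligned}
x'&=p-\lambda\sgn{x}^{1/2}-a(t)x,\\
p'&=-k(t)\sign(x)-m^2x-b(t)p\qquad\text{whenever }x\neq0,
\end{aligned}
\end{equation}
where $a,b$ are bounded and nonnegative and $\varepsilon\leq k\leq1$. Then $V(t):=V(x(t),p(t))$ satisfies
\begin{equation}
\label{Eq:Decay}
\sqrt{V(t)}\leq\max\Big\{0,\ \sqrt{V(s)}-\frac{\varepsilon}{6}\int_s^t\kappa\Big\},\qquad t\in I.
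\end{equation}
\end{lemma}

\begin{proof}
Consider first a time interval on which $x\neq0$. By the symmetry $(x,p)\mapsto(-x,-p)$, we may write $x=u^2$ with $u>0$. The function $V(t)$ is locally absolutely continuous there and is given by one of the three smooth formulas below. We may differentiate whichever formula applies, because two absolutely continuous functions have equal derivatives almost everywhere on the set where they coincide. Each formula is nondecreasing in $x$ and in $|p|$. Hence the terms $-ax$ and $-bp$ make nonpositive contributions to $V'$, and we drop them.

\begin{itemize}
\item If $p\geq u$, then $V=m^2x^2+p^2$ and
\[
V'\leq2m^2u^2(p-\lambda u)-2p(k+m^2u^2)=-2kp-2\lambda m^2u^3.
\]
\item If $0\leq p\leq u$, then $V=m^2x^2+x$ and
\[
V'\leq(2m^2u^2+1)(p-\lambda u)\leq-(\lambda-1)(u+2m^2u^3).
\]
\item If $p=-q\leq0$, then $V=m^2x^2+x+q^2+\frac23qu$ and, since $k\leq1$,
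\begin{align*}
V'&\leq-\Big(2m^2u^2+1+\frac{q}{3u}\Big)(q+\lambda u)+\Big(2q+\frac{2u}{3}\Big)(1+m^2u^2)\\
&=-\frac{(q-u)^2}{3u}-(\lambda-1)\Big(u+\frac q3\Big)-\Big(2\lambda-\frac23\Big)m^2u^3.
\end{align*}
\end{itemize}
In all three cases,
\[
V'\leq-\frac{\varepsilon}{3}\big(2u+|p|+m^2u^3\big)\leq-\frac{\varepsilon}{3}\sqrt V,
\]
where the last step uses $u+m^2u^3\geq mu^2$ and~\eqref{Eq:Vbounds}. So the continuous function $W(t)=\sqrt{V(t)}+\frac{\varepsilon}{6}\int_s^t\kappa$ is nonincreasing on every interval where $x\neq0$.

A zero of $x$ at which $V>0$ is isolated, because there $p\neq0$, and $x'$ has the sign of $p$ nearby. Therefore $W$ is nonincreasing on every interval where $V>0$. In particular, $V$ cannot leave the value zero. Thus, if $V(t)>0$, then $V>0$ on all of $[s,t]$ and $W(t)\leq W(s)$. This is~\eqref{Eq:Decay}.
\end{proof}

\section{Main result}
\label{Sec:Main}

The following statement contains~\cite[Theorem~2]{Aldana2021}.\footnote{The arXiv version of~\cite{Aldana2021} has a misplaced parenthesis in $h_2$. Formula~\eqref{Eq:H} is the one used in its proof.}

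\begin{theorem}
\label{Th:Main}
In the setting of Problem~\ref{Problem}, let the gains satisfy~\eqref{Eq:Gains} and let $\alpha>0$. For $t\in[0,T_c)$, let
\begin{itemize}
\item $\kappa(t)=\big(\alpha(T_c-t)\big)^{-1}$ and $\varphi(t)=\int_0^t\kappa=-\alpha^{-1}\ln(1-t/T_c)$,
\item $\ell(t)=L(t)\kappa(t)^{-2}$, with $\mathcal L$ defined by $\mathcal L(\varphi(t))=\ell(t)$, and
\item $\mathcal M$ be a constant with $|d\mathcal L/d\tau|\leq\mathcal M\mathcal L(\tau)$; equivalently, $|\ell'|\leq\mathcal M\ell$.
\end{itemize}
For $t<T_c$, set
\begin{equation}
\label{Eq:H}
h_1=\kappa\,(\phi_1-\alpha w),\qquad h_2=\kappa^2(\phi_2-\alpha\phi_1+\alpha^2w),\qquad\text{where }\phi_i=\phi_i(w;\mathcal M,\ell(t)).
\end{equation}
For $t\geq T_c$, set $h_i=\phi_i(w;M,L(t))$. Then algorithm~\eqref{Eq:Diff} solves Problem~\ref{Problem}, and $T(e_0)<T_c$ for every $e_0\in\mathbb R^2$. Moreover, system~\eqref{Eq:Err} is fixed-time stable and $T_c$ is its least UBST.
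\end{theorem}

\begin{proof}
On each interval $[0,\theta]$ with $\theta<T_c$, the right-hand side of~\eqref{Eq:Err} has linear growth:
\begin{equation}
\label{Eq:Growth}
\|\dot e\|\leq C_\theta(1+\|e\|),
\end{equation}
with $C_\theta$ independent of $e_0$ and $y$. Hence solutions exist and extend to $[0,T_c)$. For the same reason, solutions starting at $T_c$ extend to $[T_c,\infty)$.

\smallskip
\emph{Change of variables.} On $[0,T_c)$, put $\eta=\alpha e_1+e_2/\kappa$ and $m=\mu_0\mathcal M$. From~\eqref{Eq:Err}, \eqref{Eq:H} and $\dot\kappa=\alpha\kappa^2$ we get
\[
e_1'=\eta-\phi_1,\qquad
\eta'=\alpha(\eta-\phi_1)-\frac{\alpha e_2}{\kappa}-\frac{h_2+\ddot y}{\kappa^2}=-\phi_2-\frac{\ell\,\ddot y}{L}.
\]
By~\eqref{Eq:Phi}, the term $\phi_1$ cancels in
\[
(\eta-me_1)'=-\ell\big(\lambda_0\sign(e_1)+\ddot y/L\big)-m\eta.
\]
Consequently, the variables
\begin{equation}
\label{Eq:Change}
x=\frac{e_1}{(\lambda_0+1)\ell},\qquad p=\frac{\eta-me_1}{(\lambda_0+1)\ell}
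\end{equation}
satisfy~\eqref{Eq:Normal} with
\begin{equation}
\label{Eq:Coeff}
\lambda=\frac{\lambda_1}{\sqrt{\lambda_0+1}},\qquad
k=\frac{\lambda_0+\sign(x)\,\ddot y/L}{\lambda_0+1},\qquad
a=(\mu_1-\mu_0)\mathcal M+\frac{\ell'}{\ell},\qquad
b=\mu_0\mathcal M+\frac{\ell'}{\ell}.
\end{equation}
Since $|\ddot y|\leq L$ and $|\ell'/\ell|\leq\mathcal M$, conditions~\eqref{Eq:Gains} give the hypotheses of Lemma~\ref{Lemma}, with $\varepsilon=\min\big\{\lambda-1,\frac{\lambda_0-1}{\lambda_0+1}\big\}$.

\smallskip
\emph{Convergence.} By~\eqref{Eq:Decay}, $e(t)=0$ as soon as $\varphi(t)\geq6\sqrt{V(0)}/\varepsilon$, that is, on $[\hat t,T_c)$, where
\begin{equation}
\label{Eq:Time}
\hat t=T_c\Big(1-\exp\big(-6\alpha\sqrt{V(0)}/\varepsilon\big)\Big)<T_c.
\end{equation}
The solution therefore continues to $T_c$, with $e(T_c)=0$. On $[T_c,\infty)$, the functions $h_i$ are again of the form~\eqref{Eq:H}, with $(\kappa,\alpha,\ell,\mathcal M)$ replaced by $(1,0,L,M)$. The same change of variables applies, and Lemma~\ref{Lemma} with $s=T_c$ shows that $e$ stays at zero. As $V(0)$ is determined by $e_0$, we obtain $T(e_0)\leq\hat t<T_c$.

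\smallskip
\emph{Stability.} As $e_0\to0$ we have $V(0)\to0$, so eventually $\hat t\leq T_c/2$. On $[0,T_c/2]$ we have $V(t)\leq V(0)$, and the linear map $(x,p)\mapsto e$ is uniformly bounded. By~\eqref{Eq:Vbounds}, $\sup_{t\geq0}\|e(t)\|\to0$, uniformly in $y$.

\smallskip
\emph{Least bound.} Fix $\theta<T_c$. By~\eqref{Eq:Growth}, $\ln(1+\|e\|)$ is $C_\theta$-Lipschitz on $[0,\theta]$. If $\ln(1+\|e_0\|)>C_\theta\theta$, then $e$ has no zero in $[0,\theta]$, so $T(e_0)\geq\theta$. Hence $\sup_{e_0}T(e_0)=T_c$.
\end{proof}

\begin{remark}
In~\cite{Aldana2021}, the minimality of $T_c$ is stated under the hypothesis that the settling time of the Levant--Livne differentiator is unbounded. The last step above needs no such hypothesis.
\end{remark}

\begin{remark}
Taking $(\kappa,\alpha,\ell,\mathcal M)=(1,0,L,M)$ on all of $[0,\infty)$ shows that, under~\eqref{Eq:Gains}, the first-order Levant--Livne differentiator converges by the time $6\sqrt{V(0)}/\varepsilon$. For these gains, the result imported in~\cite{Aldana2021} is thus a by-product of the proof.
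\end{remark}

\section{Examples and state-of-the-art comparison}
\label{Sec:Comp}

The first example makes the constants explicit for the original design.

\begin{example}
A valid $\mathcal M$ always exists. Indeed, $\ell'/\ell=\dot L/(\kappa L)-2\alpha$ and $1/\kappa\leq\alpha T_c$, so $\mathcal M=\alpha(MT_c+2)$ will do. For the gains $(1.1,1.5,2,3)$ we have $\varepsilon=1.5/\sqrt{2.1}-1>1/30$, and~\eqref{Eq:Time} gives
\[
T(e_0)\leq T_c\Big(1-\exp\big(-180\,\alpha\sqrt{V(0)}\big)\Big).
\]
\end{example}

We do not claim that~\eqref{Eq:Gains} is necessary. However, before fixing its gains, \cite{Aldana2021} recalls the Levant--Livne theorem with the sole requirement on $\mu_0,\mu_1$ that $s^2+\mu_1s+\mu_0\mu_1$ be Hurwitz. The next example shows that Theorem~\ref{Th:Main} does not extend to all such $\mu_0,\mu_1$, however $\lambda_0,\lambda_1>0$ are chosen.

\begin{example}
Take $\mu_0=\frac14$ and $\mu_1=\frac12$, which give a Hurwitz polynomial. Let $L\equiv1$, $y\equiv0$, $\alpha=\frac12$ and $\mathcal M=1$. Then $\ell'/\ell=-1$ and $m=\frac14$. The identities~\eqref{Eq:Coeff} hold for any positive gains and give $a=b=-\frac34$. So $\zeta=p+\mathrm{i}mx$ satisfies
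\[
\zeta'=\frac{3+\mathrm i}{4}\,\zeta+O\big(1+|\zeta|^{1/2}\big).
\]
If $|\zeta(0)|$ is large enough, then $|\zeta|$ increases and $|\zeta'/\zeta-\frac{3+\mathrm i}{4}|\leq\frac18$ throughout $[0,T_c)$. Hence $|\zeta|\geq|\zeta(0)|\exp(5\varphi/8)$, and the argument of $\zeta$ tends to infinity. In particular, $x$ vanishes along a sequence of times tending to $T_c$. At these times $|e_2|=(\lambda_0+1)|\zeta|/\kappa$, which tends to infinity because $\kappa=\kappa(0)\exp(\varphi/2)$.
\end{example}

Several ingredients of our proof are known. The algorithm and the variable $\eta$ come from~\cite{Aldana2021}. Dividing the errors by the variable bound is a standard step for variable-gain differentiators; see~\cite{Levant2012,Levant2018,Moreno2017}. Lyapunov functions that are quadratic in $(\sgn{x}^{1/2},x,p)$, as each piece of~\eqref{Eq:V} is, go back to Moreno and Osorio~\cite{Moreno2008}.

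The closest precedent for Lemma~\ref{Lemma} is the work of Seeber and Horn~\cite{Seeber2017}, restated in~\cite[Lemma~6.4]{Seeber2025}. It treats a constant bound without linear terms, which is the case $a=b=m=0$. The conditions on $\lambda_0,\lambda_1$ in~\eqref{Eq:Gains} are theirs, and we also take from them the use of a piecewise function with one piece depending only on $p$. For $x>0$, their function equals $2\sqrt{p^2+3c^2x}-p$ if $p<c\sqrt x$ and $3|p|$ otherwise, with a constant $c>0$. It decreases in $p$ for small $p>0$, so the damping term $-bp$ can increase it.

The two steps added here are the shear $\eta-me_1$ and the monotone function~\eqref{Eq:V}. The shear places damping in both equations, where it absorbs $\ell'/\ell$. Monotonicity then removes that damping from the calculation. As a result, one inequality covers large and small errors, before and after $T_c$, and the three cases of Lemma~\ref{Lemma} replace the entire appeal to~\cite{Levant2018}.

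\section{Conclusion}
\label{Sec:Conclu}

Under the gain conditions~\eqref{Eq:Gains}, which include the original tuning, the predefined-time convergence theorem of~\cite{Aldana2021} follows from a linear change of variables and an elementary Lyapunov estimate. The minimality of $T_c$ follows from linear growth alone. The argument is specific to order one, and we do not know whether it has an equally simple counterpart at higher orders.

\end{document}
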